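\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}

\title[A sharp factor two in constrained martingale transport]
{A sharp factor two for cost-independent martingale transport
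under a one-sided constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the costs $\E[\Phi(R)]$, $R=Y-X+k$, of martingale couplings
with given marginals and $Y\geq X-k$. Here $\Phi(0)=0$ and $\Phi'$ is
nonnegative, nondecreasing, and convex. For $\Unif[-1,1]$ and
$\Unif[-2,2]$, Bayraktar and Zhang found one coupling that is optimal
for all these costs. We determine how closely this can be matched for
arbitrary marginals with finite first moments. Whenever the constraint
is feasible, we construct a coupling $\pi^*$ with
$2\E^{\pi^*}\Phi(R/2)\leq\E^\pi\Phi(R)$ for every such $\Phi$ and every
admissible $\pi$. In particular, $\pi^*$ minimizes all the norms
$\|R\|_p$, $2\leq p\leq\infty$, up to the factor $2$. It is
characterized by a contact condition, and it reduces to the
left-curtain coupling when that is admissible and to the
Bayraktar--Zhang coupling for their marginals. The factor $2$ is
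optimal: for each $c<2$, there are feasible marginals with smooth,
compactly supported densities for which no admissible coupling
minimizes all these norms up to the factor $c$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Fix $k>0$ and laws $\mu,\nu$ on the line with finite first moments.
This paper concerns the problem
\[
 \inf\E[\Phi(Y-X+k)],\qquad
 X\sim\mu,\quad Y\sim\nu,\quad \E[Y\mid X]=X,\quad Y\geq X-k,
\]
where $\Phi(0)=0$ and $\Phi'$ is nonnegative, nondecreasing, and
convex. Bayraktar and Zhang \cite{BZ} proved that, for
$\mu=\Unif[-1,1]$, $\nu=\Unif[-2,2]$, and $k\geq1$, the minimizer can
be chosen independently of the cost. We show that their conclusion
holds for all feasible marginals up to a dilation of $R=Y-X+k$ by the
factor $2$, and that no smaller factor is possible.

The coupling $\pi^*$ that attains this bound is described through the
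potentials
\begin{equation}\label{eq:potential}
 C^\pi(t,r):=\E^\pi[(Y-r)_+\1_{\{X<t\}}].
\end{equation}
Without the constraint, the left-curtain coupling minimizes $C^\pi$ at
every point of the plane. Under the constraint, we ask only that
$\pi^*$ minimize it at $\pi^*$-almost every point. Exactly one
admissible coupling has this property. To construct it, we divide the
sources into finitely many intervals and bound the potential of each
initial group of intervals from below. We then take the shadows of
these lower bounds from right to left and refine the partition.

Theorem~\ref{thm:upper} gives the upper bound. Its proof rests on the
estimate
\begin{equation}\label{eq:pointwise}
 C^{\pi^*}(t,y)\leq C^\pi(t,m-k)+C^\pi(m,y),
 \qquad t\leq m\leq y+k,
\end{equation}
for every admissible $\pi$. Thus a long upward move of $\pi^*$ is
controlled by two shorter moves of any competitor. Integration along
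diagonals turns \eqref{eq:pointwise} into an inequality between costs.
Proposition~\ref{prop:known} identifies $\pi^*$ with the coupling of
\cite{BZ} for the marginals considered there.

Theorem~\ref{thm:lower} gives the matching lower bound, which applies
to every admissible coupling. The marginals are carried by a chain of
three-point clusters, with slowly decreasing gaps and rapidly
increasing masses. Any admissible coupling must jump over some cluster,
and so cover two gaps in one move. It is free to choose the cluster,
but each choice is detected by a suitable power cost.

Two further examples explain the form of the result. By
\cite[Example~4.1]{BZ}, constrained left-monotonicity and two-source
comparisons do not ensure optimality. Example~\ref{ex:pairs} shows that
they do not ensure optimality up to any constant factor.
Example~\ref{ex:origin} shows that no constant factor is available for
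the norms of $(Y-X)_+$. This is why we measure the displacement from
the boundary $-k$.

In robust pricing, $\mu$ and $\nu$ are the laws of an asset price at
two dates, and $R$ is the excess of the later price over the lowest
value considered possible. Our upper bound provides one calibrated
model in which two claims paying $\Phi(R/2)$ cost no more than the
lowest model price of one claim paying $\Phi(R)$. The model does not
depend on $\Phi$.

Each of the two constraints alone admits an exact common optimizer.
For martingale couplings, this is the left-curtain coupling of
Beiglb\"ock and Juillet \cite{BJ}; see also \cite{HLT,BHLT}. For a
one-sided bound without the martingale condition, the directional
coupling of Nutz and Wang \cite{NW} minimizes all supermodular costs.
Their construction also treats the sources from right to left. We use
the shadows of \cite{BJ} and the formula for their potentials in
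\cite{BHN}. Shadows are iterated through successive marginals in
\cite{NST}.

Existence, duality, and monotonicity under domain constraints are
studied in \cite{BZZ}. The closest work is \cite{BZ}, whose Remark~6.1
gives a conditional construction for other marginals but no optimality
statement. We know of no earlier cost-independent guarantee for general
marginals under both constraints. The idea of approximating many
objectives by one solution comes from scheduling and resource
allocation \cite{AERW,GM}; we use no result from that literature.

Section~\ref{sec:problem} states the theorems and proves uniqueness.
Sections~\ref{sec:construction} and~\ref{sec:optimality} construct
$\pi^*$ and prove the upper bound. Section~\ref{sec:sharpness} proves
the lower bound, and Section~\ref{sec:conclusion} collects the
constants.

\section{The problem and main results}\label{sec:problem}

Let $\M_k(\mu,\nu)$ be the set of martingale couplings of $\mu$ and
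$\nu$ under which $Y\geq X-k$ almost surely. We call its elements
\emph{admissible}. Under each of them, $R=Y-X+k$ is nonnegative and has
mean $k$. Define
\[
 \Hh:=\{\Phi\in C^1([0,\infty)):\Phi(0)=0,\
 \Phi'\text{ is nonnegative, nondecreasing, and convex}\}.
\]
Expectations of $\Phi(R)$ take values in $[0,\infty]$. The costs in
\cite{BZ} are $h(Y-X)$ with $h'$ convex. For such an
$h\in C^2([-k,\infty))$, subtracting the quadratic Taylor polynomial at
$-k$ leaves $\Phi(z+k)$ with $\Phi\in\Hh$. When second moments are
finite, this does not change the minimizers.

The potential \eqref{eq:potential} is nondecreasing and left-continuous
in $t$, and nonincreasing and $1$-Lipschitz in $r$. We call
$\pi^*\in\M_k(\mu,\nu)$ a \emph{contact coupling} if, for every
$\pi\in\M_k(\mu,\nu)$,
\begin{equation}\label{eq:contact}
 C^{\pi^*}(x,y)\leq C^\pi(x,y)
 \qquad\text{for $\pi^*$-almost every }(x,y).
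\end{equation}

\begin{theorem}[A common optimizer up to dilation]\label{thm:upper}
Let $k>0$, let $\mu,\nu$ have finite first moments, and suppose that
$\M_k(\mu,\nu)\neq\varnothing$. There is exactly one contact coupling
$\pi^*$. For every $\pi\in\M_k(\mu,\nu)$, it satisfies
\begin{align}
 \E^{\pi^*}(R-a-b)_+^2&\leq\E^\pi(R-a)_+^2+\E^\pi(R-b)_+^2,
   &&a,b\geq0,\label{eq:hinge}\\
 2\,\E^{\pi^*}\Phi(R/2)&\leq\E^\pi\Phi(R),
   &&\Phi\in\Hh,\label{eq:dilation}\\
 \|R\|_{L^p(\pi^*)}&\leq2^{1-1/p}\|R\|_{L^p(\pi)},
   &&2\leq p\leq\infty.\label{eq:norms}
\end{align}
\end{theorem}

\begin{theorem}[Sharpness of the factor two]\label{thm:lower}
Let $k>0$, $0<c<2$, and $A>0$. There are finitely supported laws
$\mu,\nu$ with $\M_k(\mu,\nu)\neq\varnothing$ such that every
$\pi\in\M_k(\mu,\nu)$ satisfies
\[
 \E^\pi(R/c)^p>A\inf_{\pi'\in\M_k(\mu,\nu)}\E^{\pi'}R^p
 \qquad\text{for some }p\in[2,\infty).
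\]
The marginals can instead be chosen to have compactly supported
$C^\infty$ densities.
\end{theorem}

Thus the dilation in \eqref{eq:dilation} cannot be reduced by choosing
another coupling, by keeping only power costs, or by allowing a
constant in front of the right-hand side.

Of the three inequalities in Theorem~\ref{thm:upper}, only the first
needs further proof. Every $\Phi\in\Hh$ has the form
\[
 \Phi(r)=\Phi'(0)r+\frac12\int_{[0,\infty)}(r-a)_+^2\,\kappa(\dd a)
\]
for a nonnegative measure $\kappa$. Hence \eqref{eq:hinge} with $a=b$
gives
\[
 2\,\E^{\pi^*}\Phi(R/2)
 =\Phi'(0)k+\frac14\int\E^{\pi^*}(R-2a)_+^2\,\kappa(\dd a)
 \leq\E^\pi\Phi(R).
\]
Taking $\Phi(r)=r^p$ gives \eqref{eq:norms}, the case $p=\infty$ being
a limit.

\subsection{Uniqueness and two known cases}

We first show that \eqref{eq:contact} determines the coupling. We then
check this condition for the optimizers of \cite{BJ} and \cite{BZ}.

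\begin{proposition}[Uniqueness]\label{prop:unique}
There is at most one contact coupling.
\end{proposition}

\begin{proof}
Let $\pi^1,\pi^2$ be contact couplings, and put $\gamma=\pi^1-\pi^2$
and $G=C^{\pi^1}-C^{\pi^2}$. Then $G\leq0$ almost surely under $\pi^1$,
and $G\geq0$ almost surely under $\pi^2$. Thus $G\dd\gamma$ is a
nonpositive measure. For $t\in(-\infty,\infty]$, the signed measure
$\xi_t=\gamma((-\infty,t)\times\cdot\,)$ has zero mass and zero first
moment. Consequently,
\[
 G(x,y)=\frac12\int|y-y'|\,\xi_x(\dd y').
\]
For a signed measure $\xi$ with zero mass and finite first moment,
recall the classical identity
\[
 \mathcal E(\xi):=\int\xi((-\infty,r])^2\dd r
 =-\frac12\iint|y-y'|\,\xi(\dd y)\xi(\dd y').
\]
Write $\mathcal E(\xi_t)$ as an integral against $\gamma\otimes\gamma$
and separate the cases $x'<x$, $x'>x$, and $x'=x$. This gives
\[
 \mathcal E(\xi_t)=-2\int_{\{x<t\}}G\dd\gamma
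 +\sum_{x<t}\mathcal E\bigl(\gamma(\{x\}\times\cdot\,)\bigr),
\]
where the sum runs over the atoms of $\mu$. The right-hand side is
nondecreasing in $t$. Since $\mathcal E\geq0$ and $\xi_\infty=0$, we
get $\xi_t=0$ for all $t$. Hence $\gamma=0$.
\end{proof}

\begin{proposition}[Agreement with the known optimizers]\label{prop:known}
If the left-curtain coupling is admissible, it is the contact coupling.
For $\mu=\Unif[-1,1]$, $\nu=\Unif[-2,2]$, and $k\geq1$, the coupling
$\pi_k$ of \cite[Theorem~2.1]{BZ} is the contact coupling.
\end{proposition}

\begin{proof}
Among martingale couplings, the left-curtain coupling gives each
$\mu|_{(-\infty,t]}$ the smallest image in convex order \cite{BJ}. It
therefore minimizes $C^\pi$ everywhere. This proves the first
assertion, and also the second for $k\geq3$, where $\pi_k$ is the
left-curtain coupling.

For $1\leq k<3$, the coupling $\pi_k$ is carried by two maps
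$D(x)\leq x\leq U(x)$. The map $U$ is increasing, while $D$ decreases
on $[-1,k-2]$ and equals $x-k$ on $[k-2,1]$. Let $\pi$ be admissible.
At $y=U(x)$ we have $C^{\pi_k}(x,y)=0$. At $y=x-k$,
\[
 C^\pi(x,y)=\E(Y-y)_+-\E[(X-y)\1_{\{X\geq x\}}]
\]
does not depend on $\pi$. At $y=D(x)$ with $x\leq k-2$, all earlier
sources have their $\pi_k$-targets in $[y,\infty)$. Hence
$C^{\pi_k}(x,y)=\E[(X-y)\1_{\{X<x\}}]\leq C^\pi(x,y)$.
\end{proof}

\section{Construction of the coupling}\label{sec:construction}

In this section and the next, $\M_k(\mu,\nu)\neq\varnothing$. All
measures are finite and have finite first moments. Write
\[
 P_\eta(r)=\int(r-y)_+\,\eta(\dd y),\qquad
 C_\eta(r)=\int(y-r)_+\,\eta(\dd y).
\]
If $\rho,\eta$ have equal mass and first moment, then
$P_\eta-P_\rho=C_\eta-C_\rho$. This difference is nonnegative exactly
when $\rho\cx\eta$, where $\cx$ is the convex order. In that case,
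every convex function between $P_\rho$ and $P_\eta$ is the potential
$P_\chi$ of a measure $\chi$ with the same mass and first moment. We
say that $\eta$ \emph{straddles} $u$ if it charges both $(-\infty,u)$
and $(u,\infty)$.

We use the following result of \cite[Lemma~4.6]{BJ} and
\cite[Theorem~2]{BHN}. If $\int f\dd\rho\leq\int f\dd\eta$ for all
nonnegative convex $f$, there is a measure $S^\eta(\rho)$, the shadow
of $\rho$ in $\eta$, with
\begin{equation}\label{eq:shadow}
 \rho\cx S^\eta(\rho)\leq\eta,\qquad
 P_{\eta-S^\eta(\rho)}=(P_\eta-P_\rho)^{c}.
\end{equation}
Here $F^c$ denotes the largest convex minorant of $F$.

\subsection{Finitely many source intervals}\label{sec:finite}

We begin with a relaxed problem in which the sources in each interval
of a finite partition are pooled. The target law is not discretized.

Fix $-\infty=t_1<t_2<\dots<t_n<t_{n+1}=\infty$. Put
$I_i=[t_i,t_{i+1})\cap\R$ and $f_i=t_i-k$. Let $\mu_i$ be the point
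mass with the mass and barycenter of $\mu|_{I_i}$, with $\mu_i=0$ if
$\mu(I_i)=0$. A \emph{splitting} is a family of nonnegative measures
$\beta=(\beta_1,\dots,\beta_n)$ such that
\[
 \sum_i\beta_i=\nu,\qquad \mu_i\cx\beta_i,\qquad
 \beta_i((-\infty,f_i))=0.
\]
Every admissible $\pi$ induces the splitting
$\beta_i=\pi(I_i\times\cdot\,)$. We denote partial sums by $\beta_{<i}$
and $\beta_{\leq i}$. Observe that $\beta_{<j}$ agrees with $\nu$ on
$(-\infty,f_j)$.

\begin{lemma}[A splitting in contact with its lower bounds]\label{lem:splitting}
There is a splitting $\alpha$ with the following properties for every
$i$ and every $u\in\supp\alpha_i$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item Every splitting $\beta$ satisfies
      $C_{\alpha_{<i}}(u)\leq C_{\beta_{<i}}(u)$.
\item If $l<i$ and $\alpha_l$ straddles $u$, then
      $\alpha_{\leq l}([f_i,u))=0$.
\end{enumerate}
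\end{lemma}

\begin{proof}
\emph{1. Lower bounds.}
Let $\lambda_j=P_{\nu|_{(-\infty,f_j)}}$, and define the convex
functions
\[
 L_i:=\max_{1\leq j\leq i}
 \Bigl\{\lambda_j+\sum_{j\leq l<i}P_{\mu_l}\Bigr\},
 \qquad1\leq i\leq n+1.
\]
For any splitting $\beta$ and $j\leq i$,
\begin{equation}\label{eq:gap}
 P_{\beta_{<i}}(u)-\lambda_j(u)-\sum_{j\leq l<i}P_{\mu_l}(u)
 =\int_{[f_j,u)}(u-y)\,\beta_{<j}(\dd y)
  +\sum_{j\leq l<i}(P_{\beta_l}-P_{\mu_l})(u).
\end{equation}
All terms on the right are nonnegative. By Jensen's inequality, the
term with index $l$ is positive exactly when $\beta_l$ straddles $u$.
Thus $P_{\mu_{<i}}\leq L_i\leq P_{\beta_{<i}}$, the first inequality
coming from $j=1$. Since a splitting exists, $L_i=P_{\rho_i}$ for a
measure $\rho_i$ with the mass and first moment of $\mu_{<i}$. The
definition of $L_i$ also gives
\[
 \rho_1=0,\qquad\rho_{n+1}=\nu,\qquad\rho_i+\mu_i\cx\rho_{i+1}.
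\]

\medskip\noindent\emph{2. Shadows from right to left.}
Set $\eta_{n+1}=\nu$. If $\rho_{i+1}\cx\eta_{i+1}\leq\nu$, then
$\rho_i+\mu_i\cx\eta_{i+1}$. We may therefore define
\[
 \eta_i:=S^{\eta_{i+1}}(\rho_i),\qquad\alpha_i:=\eta_{i+1}-\eta_i,
\]
and $\rho_i\cx\eta_i\leq\nu$ allows the recursion to continue. It ends
with $\eta_1=0$, so $\eta_i=\alpha_{<i}$. Each $\alpha_i$ is
nonnegative and has the mass and first moment of $\mu_i$. For $i\geq2$,
\[
 P_{\alpha_i}(f_i)\leq P_\nu(f_i)-L_i(f_i)
 \leq P_\nu(f_i)-\lambda_i(f_i)=0.
\]
Hence $\alpha$ is a splitting.

\medskip\noindent\emph{3. Contact.}
By \eqref{eq:shadow}, $P_{\alpha_i}=(P_{\eta_{i+1}}-L_i)^c$. The convex
minorant of a continuous function is affine near every point where it
lies strictly below that function. Therefore
$P_{\alpha_{<i}}(u)=L_i(u)$ for $u\in\supp\alpha_i$, which proves~(a).
Moreover, \eqref{eq:gap} with $\beta=\alpha$ vanishes for some
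$j\leq i$. If $l<i$ and $\alpha_l$ straddles $u$, this forces $j>l$.
Then $\alpha_{\leq l}([f_i,u))\leq\alpha_{<j}([f_j,u))=0$, which
proves~(b).
\end{proof}

\subsection{Refinement of the partition}\label{sec:limit}

We now obtain the contact coupling as a limit of these splittings.

Use the points of $2^{-N}\mathbb Z\cap[-N,N]$ as the finite cut points.
With $\alpha$ from Lemma~\ref{lem:splitting}, put
\[
 \pi^{(N)}:=\sum_{i:\,\mu(I_i)>0}\frac{\mu|_{I_i}\otimes\alpha_i}{\mu(I_i)}.
\]
These measures have marginals $\mu,\nu$, so a subsequence converges
weakly to a coupling $\pi^*$. We work along this subsequence. Because
the marginals are fixed,
\begin{equation}\label{eq:stable}
 \int F\dd\pi^{(N)}\longrightarrow\int F\dd\pi^*
\end{equation}
for every Borel function $F(x,y)$ that is continuous in $y$ and has at
most linear growth. For bounded $F$, this follows from the
Scorza-Dragoni theorem, which makes $F$ continuous on $K\times\R$ for
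compact sets $K$ with $\mu(K)$ arbitrarily close to $1$. Uniform
integrability gives the general case.

\begin{proposition}[Existence]\label{prop:existence}
The limit $\pi^*$ is a contact coupling.
\end{proposition}

\begin{proof}
Fix a dyadic rational $t$. It is a cut point for all large $N$, and
then
\[
 \E^{\pi^{(N)}}[(Y-X)\1_{\{X<t\}}]=0,\qquad
 \E^{\pi^{(N)}}[(t-k-Y)_+\1_{\{X\geq t\}}]=0.
\]
Both identities pass to $\pi^*$ by \eqref{eq:stable}. Since $t$ is an
arbitrary dyadic rational, $\pi^*$ is admissible.

Let $\pi$ be admissible, with induced splitting $\beta$. If $x\geq t$,
$x\in I_i$, and $y\in\supp\alpha_i$, then $t\leq t_i\leq x$. By
Lemma~\ref{lem:splitting}(a),
\[
 C^{\pi^{(N)}}(t,y)\leq C_{\alpha_{<i}}(y)
 \leq C_{\beta_{<i}}(y)\leq C^\pi(x,y).
\]
For $F(x,y)=\1_{\{x\geq t\}}\min\{1,(C^{\pi^*}(t,y)-C^\pi(x,y))_+\}$,
it follows that
\[
 \int F\dd\pi^{(N)}\leq
 \int\min\bigl\{1,|C^{\pi^*}(t,y)-C^{\pi^{(N)}}(t,y)|\bigr\}\,\nu(\dd y).
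\]
The right-hand side tends to zero by \eqref{eq:stable} and dominated
convergence. Hence $\int F\dd\pi^*=0$. For $\pi^*$-almost every
$(x,y)$, we thus have $C^{\pi^*}(t,y)\leq C^\pi(x,y)$ for all dyadic
$t\leq x$. Letting $t\uparrow x$ gives \eqref{eq:contact}.
\end{proof}

\section{Optimality up to dilation}\label{sec:optimality}

\subsection{Comparison with an arbitrary coupling}

We prove a version of \eqref{eq:pointwise} for splittings and pass to
the limit. The main point is that a measure $\alpha_l$ straddling $y$
forces gaps, ending at $y$, in the supports of the later measures. On
these gaps the differences of potentials are concave.

\begin{lemma}[Comparison of splittings]\label{lem:comparison}
Let $\alpha$ be as in Lemma~\ref{lem:splitting}, and let $\beta$ be any
splitting. For $0\leq l\leq n$ and real numbers $w\leq y$,
\begin{equation}\label{eq:comparison}
 C_{\alpha_{\leq l}}(y)\leq C_{\beta_{\leq l}}(w)
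 +\sum_{i:\,f_i<w}C_{\beta_i}(y).
\end{equation}
\end{lemma}

\begin{proof}
Put $g_i=C_{\alpha_i}-C_{\beta_i}=P_{\alpha_i}-P_{\beta_i}$ and
$G_i=g_1+\dots+g_i$. If $\alpha_i$ does not straddle $r$, then
$g_i(r)=C_{\mu_i}(r)-C_{\beta_i}(r)\leq0$. Since $\alpha_{\leq i}$ and
$\beta_{\leq i}$ agree below $f_{i+1}$, we also have
\begin{equation}\label{eq:signs}
 G_i(r)=0\quad\text{if }r\leq f_{i+1},\qquad
 G_i(r)\leq0\quad\text{if }\alpha_{\leq i}([f_{i+1},r))=0.
\end{equation}
In particular, $G_n=0$.

\medskip\noindent\emph{1. Reduction to a straddling measure.}
We use induction on $l$; the case $l=0$ is trivial. If $\alpha_l$ does
not straddle $y$, then
$C_{\alpha_l}(y)\leq C_{\beta_l}(y)\leq C_{\beta_l}(w)$, and
\eqref{eq:comparison} follows from the case $l-1$. We may therefore
assume that $\alpha_l$ straddles $y$. Put
$r_0=\inf\supp\alpha_l\in[-\infty,y)$. Then $\alpha_l$ straddles every
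point of $(r_0,y]$. If $r_0$ is finite, Lemma~\ref{lem:splitting}(a)
gives $G_{l-1}(r_0)\leq0$. As $\alpha_l$ does not straddle $r_0$,
\begin{equation}\label{eq:start}
 G_l(r_0)\leq0.
\end{equation}

\medskip\noindent\emph{2. Gaps in the later supports.}
For $x\in\R$, define
\[
 s(x):=\max\{r\leq y:\alpha_{\leq l}([x\vee r_0,r))=0\}.
\]
The function $s$ is nondecreasing and satisfies
$(x\vee r_0)\wedge y\leq s(x)\leq y$. Also $s(x)=r_0$ for $x\leq r_0$.
We claim that
\begin{equation}\label{eq:s-order}
 s(x)<s(x')\quad\Longrightarrow\quad s(x)<x'.
\end{equation}
Indeed, if $x'\leq s(x)$, the null intervals $[x\vee r_0,s(x))$ and
$[x'\vee r_0,s(x'))$ cover $[x\vee r_0,s(x'))$. Hence $s(x)\geq s(x')$.

For $l<i\leq n$, put $s_i=s(f_i)$. Then
\begin{equation}\label{eq:no-mass}
 \alpha_i((s_i,y))=0.
\end{equation}
To see this, suppose that $u\in\supp\alpha_i\cap(s_i,y)$. The measure
$\alpha_l$ straddles $u$, so Lemma~\ref{lem:splitting}(b) gives
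$\alpha_{\leq l}([f_i,u))=0$. Thus $s_i\geq u$, a contradiction. By
\eqref{eq:no-mass}, $C_{\alpha_i}$ is affine on $[s_i,y]$, and $g_i$ is
concave there.

\medskip\noindent\emph{3. A sign at each value of $s$.}
For $v\in s(\R)$, let $q(v)$ be the largest $q\in\{l,\dots,n\}$ such
that $s_i<v$ for all $l<i\leq q$. We show that
\begin{equation}\label{eq:value-sign}
 G_{q(v)}(v)\leq0.
\end{equation}
Write $q=q(v)$. If $v=r_0$, then $q=l$ and \eqref{eq:start} applies.
If $q=n$, then $G_q=0$. In the remaining case, $s_{q+1}\geq v>r_0$.
Hence $f_{q+1}>r_0$ and $\alpha_{\leq l}([f_{q+1},v))=0$. For
$l<i\leq q$ we have $s_i<s_{q+1}$, so $s_i<f_{q+1}$ by
\eqref{eq:s-order}. Then \eqref{eq:no-mass} gives
$\alpha_i([f_{q+1},v))=0$. Now \eqref{eq:value-sign} follows from
\eqref{eq:signs}.

\medskip\noindent\emph{4. Summation over blocks.}
Put $\sigma=s(w)\in[w,y]$ and $q=q(\sigma)$. Divide
$\{l+1,\dots,q\}$ into maximal blocks on which $s_i$ is constant. Let
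$J=\{j,\dots,j'\}$ be such a block, with common value $v<\sigma$, and
put $g_J=\sum_{i\in J}g_i$. Since $j-1=q(v)$, \eqref{eq:value-sign}
gives $G_{j-1}(v)\leq0$. Either $j'=n$, or $s_{j'}<s_{j'+1}$ and
\eqref{eq:s-order} gives $v<f_{j'+1}$. In both cases $G_{j'}(v)=0$.
Thus
\[
 g_J(v)\geq0,\qquad g_J(y)\geq-\sum_{i\in J}C_{\beta_i}(y).
\]
Concavity on $[v,y]$ yields
$g_J(\sigma)\geq-\sum_{i\in J}C_{\beta_i}(y)$. Summing over the blocks
and using \eqref{eq:value-sign} at $\sigma$, we obtain
\[
 G_l(\sigma)=G_q(\sigma)-\sum_Jg_J(\sigma)
 \leq\sum_{l<i\leq q}C_{\beta_i}(y).
\]
Each index in the last sum satisfies $s(f_i)<s(w)$, and hence $f_i<w$.
Finally, $w\leq\sigma\leq y$ gives
\[
 C_{\alpha_{\leq l}}(y)\leq C_{\alpha_{\leq l}}(\sigma)
 =C_{\beta_{\leq l}}(\sigma)+G_l(\sigma)
 \leq C_{\beta_{\leq l}}(w)+G_l(\sigma).
\]
This proves \eqref{eq:comparison}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
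Existence and uniqueness are Propositions~\ref{prop:existence}
and~\ref{prop:unique}. Let $\pi$ be admissible, and let
$t\leq m\leq y+k$ with $t,m$ dyadic. For large $N$, both $t$ and $m$
are cut points. Lemma~\ref{lem:comparison}, with $t_{l+1}=t$ and
$w=m-k$, gives
\[
 C^{\pi^{(N)}}(t,y)\leq C^\pi(t,m-k)+C^\pi(m,y).
\]
By \eqref{eq:stable}, this proves \eqref{eq:pointwise} for dyadic
$t,m$. Approximation from below extends it to all $t\leq m\leq y+k$.
By Tonelli's theorem, every coupling satisfies
\[
 \int_\R C^\pi(t,t+a-k)\dd t
 =\E^\pi\int_X^\infty(Y+k-a-t)_+\dd t=\frac12\E^\pi(R-a)_+^2.
\]
Take $m=t+a$ and $y=t+a+b-k$ in \eqref{eq:pointwise}, and integrate
over $t$. The result is \eqref{eq:hinge}. The other two inequalities
were derived from it in Section~\ref{sec:problem}.
\end{proof}

\subsection{Two-source comparisons and the choice of origin}

We show that the contact condition cannot be replaced by the local
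conditions of \cite[Section~4.3]{BZ}, and that $R$ cannot be replaced
by $(Y-X)_+$. Here and in Section~\ref{sec:sharpness}, we use
unnormalized finite measures. Normalization affects neither the
conditional laws nor ratios of integrals.

A coupling is \emph{$\Gamma_k$-left-monotone} if its support has no
points $(x,y^-),(x,y^+),(x',y')$ with $x<x'$ and
$x'-k\leq y^-<y'<y^+$. A \emph{two-source comparison} asserts that the
sum of the costs of two conditional laws cannot be lowered while
preserving their sum, their means, and the constraint.

\begin{example}[Two-source optimality gives no constant]\label{ex:pairs}
Let $k=1$ and $n\geq2$. For $0\leq j<n$, give the source $2j-1$ mass
$3$ and send it to $2j-2$ and $2j$. Give the source $0$ mass $1$ and
let $\pi_0$ be the centered law on $\{-1,2n\}$. Call this martingale
coupling $\pi$. The lower target of each source $x$ is $x-1$, which no
later source can reach. Thus $\pi$ is $\Gamma_1$-left-monotone.

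For the same reason, in a two-source comparison the earlier source
keeps all the mass at its lower target. Its remaining mass has
barycenter at its upper target. Except for the pair $(-1,0)$, that
point is the smallest or largest remaining target, so no change is
possible. For the pair $(-1,0)$, the cost $\Phi\in\Hh$ changes by
\[
 \int[\Phi(y+2)-\Phi(y+1)]\,(m-\tfrac12\delta_0)(\dd y),
\]
where $m$ has mass $1/2$ and barycenter $0$. The integrand is convex,
so the change is nonnegative. Hence $\pi$ passes every two-source
comparison for every $\Phi\in\Hh$.

Let $\chi_j$ be the hat function of height $1$ at $2j$ for the grid
$-1,0,2,4,\dots,2n$. The function $g=C_{\pi_0}-C_{\delta_0}$ takes
values in $[0,1]$ and equals $\sum_{j<n}g(2j)\chi_j$. The signed
measure $\chi_j''$ has zero mass and first moment. Its only negative
atom is at $2j$ and has size at most $3/2$. Now leave the source $0$ in
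place, and add $g(2j)\chi_j''$ to the transport from $2j-1$. Since
$g''=\pi_0-\delta_0$, this gives an admissible coupling of the same
marginals. It has $R\leq4$, whereas $\|R\|_{L^\infty(\pi)}=2n+1$.
\end{example}

\begin{example}[No constant for the upward displacement]\label{ex:origin}
Let $k=1$, $0<\varepsilon<1/4$, $\theta=\varepsilon^3$, and
$\omega=1-\varepsilon+\theta$. Define martingale couplings $\pi',\pi''$
by the following table, with equal weights at $\pm\varepsilon$ in the
last entry.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Source & Mass & Targets under $\pi'$ & Targets under $\pi''$\\
\midrule
$-1-\theta$ & $\varepsilon/(1+\theta)$ & $-1-\theta$ & $-1-2\theta,\ 0$\\
$-2\theta$ & $1+\varepsilon+2\theta$ & $-1-2\theta,\ \varepsilon$
  & $-1-2\theta,\ 0$\\
$-\theta$ & $\varepsilon/\theta$ & $-\varepsilon,\ 0$ & $-1-\theta,\ 0$\\
$1-\varepsilon$ & $2\omega/\theta$ & $0,\ \omega$
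  & $-\varepsilon,\ \varepsilon,\ \omega$\\
\bottomrule
\end{tabular}
\end{center}
Both satisfy the constraint. Both put mass $\varepsilon+2\theta$ at
$-1-2\theta$, mass $\varepsilon/(1+\theta)$ at $-1-\theta$, mass $1$ at
each of $\pm\varepsilon$, and mass $2\omega/\theta-2$ at $\omega$.
Their marginals therefore agree. With $Z=Y-X$,
\[
 \|Z_+\|_{L^\infty(\pi')}\leq2\varepsilon,\qquad
 \int Z_+^2\dd\pi''\leq3\varepsilon^3.
\]

Suppose that an admissible $\pi$ has $Z<1/2$ almost everywhere. The
first source cannot move up, so it stays in place and exhausts the
target $-1-\theta$. The third source then uses only
$\{-\varepsilon,0,\varepsilon\}$, and its first moment is
$-\varepsilon$. It thus takes all the mass at $-\varepsilon$ and none
at $\varepsilon$. The fourth source takes all the mass at $\omega$. Its
remaining mass is centered and lies in $\{0,\varepsilon\}$, hence at
$0$. The second source must take the mass at $\varepsilon$, so
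$\int Z_+^2\dd\pi\geq\varepsilon^2$.

Every admissible coupling therefore exceeds the minimum of
$\|Z_+\|_\infty$ by a factor at least $1/(4\varepsilon)$, or the
minimum of $\|Z_+\|_2$ by a factor at least $(3\varepsilon)^{-1/2}$.
\end{example}

\section{Sharpness of the factor two}\label{sec:sharpness}

By scaling, it suffices to prove Theorem~\ref{thm:lower} for $k=1$. We
use the target coordinate $W=Y+1$. Then $R=W-X$, and admissibility
means $W\geq X$ and $\E[W-X\mid X]=1$.

\subsection{A chain of clusters}

We define a family of couplings with common marginals. Each has a
single long move, whose location can be chosen freely.

Fix an integer $N\geq3$ and put $n=14N+1$. Set $z_0=0$, $T_0=1$, and
\[
 \ell_j=15N+1-j,\qquad z_{j+1}=z_j+\ell_j,\qquad
 T_{j+1}=(\ell_j-1)T_j,\qquad0\leq j\leq n.
\]
Thus $\ell_1=15N$ and $\ell_n=N$. The $j$th cluster consists of $z_j$
and $z_j^\pm=z_j\pm1$. The sources are $z_j^-$ for $0\leq j\leq n$ and
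$z_j^+$ for $0\leq j<n$, with respective masses
\[
 m_j^-=\ell_j(\ell_j+1)T_j,\qquad m_j^+=(\ell_j-1)(\ell_j-2)T_j.
\]
For $1\leq q\leq n$, put $e_q=T_q/\ell_q$ and define $\pi^q$ by the
following table. All source mass not listed stays at $W=X$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Index & Mass sent to the right\\
\midrule
$z_j^+$ & $j<q$ & $T_{j+1}\delta_{z_{j+1}^-}$\\
$z_j^+$ & $j\geq q$ & $(T_{j+1}-T_j)\delta_{z_{j+1}}$\\
$z_j^-$ & $j<q-1$ & $2T_j\delta_{z_j}+T_{j+1}\delta_{z_{j+1}^+}$\\
$z_j^-$ & $j=q-1$ & $2T_j\delta_{z_j}+(T_q-e_q)\delta_{z_q}
                     +e_q\delta_{z_{q+1}}$\\
$z_j^-$ & $j=q$ & $(T_q+e_q)\delta_{z_q}
                   +(T_q+T_{q+1}-e_q)\delta_{z_{q+1}}$\\
$z_j^-$ & $j>q$ & $(T_j+T_{j+1})\delta_{z_{j+1}}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Common marginals]\label{lem:marginals}
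The measures $\pi^1,\dots,\pi^n$ are admissible couplings of the same
two marginals.
\end{lemma}

\begin{proof}
Using $T_{j+1}=(\ell_j-1)T_j$ and $e_q\ell_q=T_q$, one finds that the
integral of $w-z_j^\pm$ against each listed measure is $m_j^\pm$. This
gives $\E[W-X\mid X]=1$. Every listed move has length at least $1$, so
the listed mass is at most $m_j^\pm$. Hence $\pi^q$ is nonnegative.
Adding the incoming mass to the mass that stays, we find that the
$W$-marginal $\nu'$ is given by
\begin{align*}
 \nu'\{z_0^-\}&=m_0^--2T_0-T_1,&
 \nu'\{z_j^-\}&=m_j^--T_j-T_{j+1}&&(1\leq j\leq n),\\
 \nu'\{z_0^+\}&=m_0^+-T_1,&
 \nu'\{z_j^+\}&=m_j^++T_j-T_{j+1}&&(1\leq j<n),\\
 \nu'\{z_{n+1}\}&=T_n+T_{n+1},&
 \nu'\{z_j\}&=2T_j&&(0\leq j\leq n).
\end{align*}
There are no other atoms, and these values do not depend on $q$.
\end{proof}

\subsection{An unavoidable long move}

We show that every admissible coupling jumps over some cluster. Mass
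arriving at $z_j^-$ from the left must be balanced by mass arriving
beyond $z_j$. If the latter stops at $z_j^+$, then $\ell_j-1$ times as
much mass is forced onto $z_{j+1}^-$. This cannot continue to the end,
because $\nu'\{z_n^+\}=0$.

\begin{lemma}[Mass of the long moves]\label{lem:skip}
Let $\pi$ be any admissible coupling of these marginals, and put
$\Lambda=z_{n+1}$. There is $j\in\{1,\dots,n\}$ such that
\[
 \pi\{R\geq2\ell_j-1\}\geq\frac{T_j}{n\Lambda}.
\]
\end{lemma}

\begin{proof}
For $1\leq j\leq n$, let $\xi_j$ be the $W$-marginal of $\pi$
restricted to $\{X<z_j^-\leq W\}$. The image of the sources below
$z_j^-$ has prescribed mass and first moment, and it agrees with $\nu'$
below $z_j^-$. The mass and first moment of $\xi_j$ are therefore
independent of $\pi$. Evaluating them for $\pi^n$ shows that $\xi_j$
has barycenter $z_j$. Put
\[
 a_j=\xi_j\{z_j^-\},\qquad b_j=\xi_j\{z_j^+\},\qquad
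 S_j=\xi_j((z_j^+,\infty)),
\]
and set $b_0=0$. Then $b_n=0$, and the barycenter condition gives
\begin{equation}\label{eq:balance}
 a_j=\int(w-z_j)_+\,\xi_j(\dd w)\leq b_j+\Lambda S_j.
\end{equation}

Now let $0\leq j<n$. Below $z_{j+1}$, the source $z_j^+$ can use only
the targets $z_j^+$ and $z_{j+1}^-$. It sends at most
$\nu'\{z_j^+\}-b_j$ to the first and at most $a_{j+1}$ to the second.
The integral of $z_{j+1}-W$ over $\{X=z_j^+\}$ is the same for $\pi$
and $\pi^n$. Hence
\[
 (\ell_j-1)(m_j^+-T_{j+1})+T_{j+1}
 \leq(\ell_j-1)(\nu'\{z_j^+\}-b_j)+a_{j+1}.
\]
For $j=0$, this reads $a_1\geq T_1$. For $1\leq j<n$, it reads
$a_{j+1}\geq(\ell_j-1)b_j$, that is, $a_{j+1}/T_{j+1}\geq b_j/T_j$.
Combining these inequalities with \eqref{eq:balance} gives
\[
 0=\frac{b_n}{T_n}\geq1-\Lambda\sum_{j=1}^n\frac{S_j}{T_j}.
\]
Thus $S_j\geq T_j/(n\Lambda)$ for some $j$. The moves counted by $S_j$
have $X\leq z_{j-1}+1$ and $W\geq z_{j+1}-1$. Their length is at least
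$\ell_{j-1}+\ell_j-2=2\ell_j-1$.
\end{proof}

\subsection{Choice of the exponent}

We choose a power for which the $j$th gap dominates the cost. A
competitor can then place its long move at one end of the chain at
little cost.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{1. Finitely supported marginals.}
Let $\pi$ be admissible. Take $j$ from Lemma~\ref{lem:skip} and put
$p=p_j:=\ell_j\log\ell_j\geq N\log N>2$. Then
\begin{equation}\label{eq:cost-lower}
 \int R^p\dd\pi\geq\frac{(2-1/N)^p}{n\Lambda}\,T_j\ell_j^p.
\end{equation}
The ratio $T_{i+1}/T_i=\ell_i-1$ is at least $\ell_j$ for $i<j$ and at
most $\ell_j$ for $i\geq j$. Hence $T_i\leq T_j\ell_j^{\,i-j}$ for
$0\leq i\leq n$. Since $i-j=\ell_j-\ell_i$, this becomes
\begin{equation}\label{eq:profile}
 T_i\ell_i^p\leq\varphi(\ell_i/\ell_j)^p\,T_j\ell_j^p,
 \qquad\varphi(s):=se^{1-s}.
\end{equation}
The function $\varphi$ increases on $(0,1]$ and decreases on
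$[1,\infty)$. Moreover, $\varphi(1)=1$, $\varphi(1/5)<1/2$, and
$\varphi(3)<1/2$. Choose $q=1$ if $\ell_j\leq5N$, and $q=n$ otherwise.
In both cases $\varphi(\ell_q/\ell_j)<1/2$.

Under $\pi^q$, the sources in the $i$th cluster move a total mass of at
most $2T_i+2T_{i+1}=2\ell_iT_i$. These moves have length at most
$\ell_i+2$, apart from the one long move, which has mass $e_q\leq T_q$
and length $2\ell_q+2$. By \eqref{eq:profile},
\begin{equation}\label{eq:cost-upper}
\begin{split}
 \int R^p\dd\pi^q
 &\leq(1+2/N)^p\Bigl(2\ell_0\sum_{i=0}^nT_i\ell_i^p
      +T_q(2\ell_q)^p\Bigr)\\
 &\leq(1+2/N)^p\bigl(2\ell_0(n+1)+1\bigr)T_j\ell_j^p.
\end{split}
\end{equation}
Both $\ell_0$ and $n+1$ are at most $16N$, and $\Lambda\leq(16N)^2$.
Dividing \eqref{eq:cost-lower} by \eqref{eq:cost-upper} gives
\begin{equation}\label{eq:ratio}
 \frac{\int R^p\dd\pi}{\int R^p\dd\pi^q}
 \geq\frac1{3(16N)^5}\left(\frac{2N-1}{N+2}\right)^p.
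\end{equation}
Since $c<2$ and $p\geq N\log N$, the right-hand side exceeds $Ac^p$
once $N$ is large, uniformly in $j$. Fix such an $N$ and normalize the
marginals. This proves the first assertion.

\medskip\noindent\emph{2. Smooth marginals.}
Let $V$ be independent of $(X,Y)$ and have a compactly supported
$C^\infty$ density. Let $\mu_\varepsilon,\nu_\varepsilon$ be the laws
of $X+\varepsilon V$ and $Y+\varepsilon V$. Adding $\varepsilon V$ to
both coordinates turns each $\pi^q$ into an element of
$\M_1(\mu_\varepsilon,\nu_\varepsilon)$ with the same law of $R$.
Suppose that the assertion fails for these marginals along a sequence
$\varepsilon\downarrow0$. Then there are
$\pi_\varepsilon\in\M_1(\mu_\varepsilon,\nu_\varepsilon)$ with
\[
 \E^{\pi_\varepsilon}R^{p_j}\leq Ac^{p_j}\,\E^{\pi^q}R^{p_j},
 \qquad1\leq j,q\leq n.
\]
Their supports lie in a fixed compact set. Any weak limit point belongs
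to $\M_1(\mu,\nu)$ and satisfies the same inequalities, contrary to
Step~1.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The coupling of \cite{BZ} is one instance of a coupling that is defined
for all feasible marginals with finite first moments. This coupling is
optimal for all of $\Hh$ up to dilation by $2$, and no other choice has
a better dilation factor for all marginals. Table~\ref{tab:constants}
states the results in terms of norms.

\begin{table}[ht]
\centering
\caption{The best factor within which one admissible coupling can
minimize all $L^p$ norms, $2\leq p\leq\infty$, in the worst case over
the indicated marginals.}
\label{tab:constants}
\renewcommand{\arraystretch}{1.18}
\begin{tabular}{@{}llll@{}}
\toprule
Marginals & Quantity & Factor & Reference\\
\midrule
Left-curtain coupling admissible & $Y-X+k$ & $1$ & \cite{BJ}\\
$\Unif[-1,1]$, $\Unif[-2,2]$, $k\geq1$ & $Y-X+k$ & $1$ & \cite{BZ}\\
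All feasible pairs & $Y-X+k$ & $2$
  & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
All feasible pairs & $(Y-X)_+$ & $\infty$ & Example~\ref{ex:origin}\\
\bottomrule
\end{tabular}
\end{table}

The exact optimality in the second row is the theorem of \cite{BZ} and
does not follow from \eqref{eq:pointwise}. Sharpness refers to the
constant $2$ over all exponents. We do not claim that $2^{1-1/p}$ is
the best constant in \eqref{eq:norms} for a fixed $p$.

\begin{remark}[The ordinary displacement]
Put $Z=Y-X$, so that $|Z|\leq(Z-k)_++k$. Applying \eqref{eq:dilation}
to $\Phi(r)=(r-k)_+^p$ gives, for every admissible $\pi$,
\[
 \|Z\|_{L^p(\pi^*)}\leq2\|Z_+\|_{L^p(\pi)}+k
 \leq2\|Z\|_{L^p(\pi)}+k,\qquad2\leq p\leq\infty.
\]
Here too no coupling achieves a smaller coefficient than $2$ for all
marginals, even if the term $k$ is replaced by a fixed multiple of $k$.
Indeed, the couplings of Section~\ref{sec:sharpness} have total mass
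$O(N^3)T_n$, and \eqref{eq:profile} gives $T_j\ell_j^p\geq T_nN^p$.
After normalization, \eqref{eq:cost-lower} yields
$\|R\|_{L^p(\pi)}\geq(1-o(1))N$. Since $R$ and $|Z|$ differ by at most
$k=1$, the claim follows from \eqref{eq:ratio} as $N\to\infty$.
\end{remark}

\end{document}
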